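\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rel}{\operatorname{Rel}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\htr}{\operatorname{htr}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}

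\begin{document}

\title[Identifiable but nowhere stable]{Linear Structural Equation Models That Are
Identifiable but Nowhere Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study whether identifiability of a Linear Structural Equation Model (LSEM) implies that its
parameters can usually be recovered stably. Sankararaman, Louis and Goyal (2019) raised this
question and proved stability for bow-free paths under a natural distribution on the
parameters. We show that in general no choice of distribution gives a positive answer. We
construct half-trek identifiable graphs on $n$ vertices, of bounded degree and in-degree two,
whose condition number is $2^{\Omega(n)}$ for \emph{every} choice of nonzero edge weights. The
amplification is exact: multiplying one observed variance by $1+\gamma$ multiplies one causal
effect by $(1+\gamma)^{2^N}$, where $n=13N+21$. Also, at every such choice of weights,
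$\Omega(4^N)$ samples are needed to tell this effect from its double. Next we show that the
rate $2^{\Theta(n)}$ and the in-degree are optimal among just-identified half-trek
identifiable graphs, and that bows are necessary. Finally, on a path with a single bow, the
known sufficient condition for stability can force exponential instability.
\end{abstract}

\maketitle

\section{Introduction}

When experiments are unavailable, causal effects have to be computed from observational data
together with a hypothesis about which variables influence which. A widely used form of such a
hypothesis is the \emph{Linear Structural Equation Model} (LSEM) \cite{Bollen}. It is specified
by a mixed graph $G=(V,E,F)$ on $n$ vertices. The directed edges $E$, which we assume to form an
acyclic graph, stand for direct effects. The bidirected edges $F$ stand for unobserved
confounding. A \emph{parameter value} is a pair $(\bL,\bO)$ of $n\times n$ matrices, where $\bL$
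vanishes outside $E$, and $\bO$ is positive definite and vanishes outside $F$ and the diagonal.
The observed vector satisfies
\begin{equation}\label{eq:sem}
\bX=\bL^T\bX+\boldsymbol\eta,\qquad \boldsymbol\eta\sim\mathcal N(0,\bO),
\end{equation}
and therefore has covariance
\begin{equation}\label{eq:cov}
\bS=(\bI-\bL)^{-T}\bO(\bI-\bL)^{-1}.
\end{equation}
The graph is \emph{generically identifiable} if almost every parameter value is determined by
its covariance. This holds for graphs without a \emph{bow}, that is, without a pair of vertices
joined by both kinds of edge \cite{BP02}. It holds more generally for graphs satisfying the
\emph{half-trek criterion} (HTC) \cite{FDD12}, which we recall in Appendix~\ref{app:prior}.

Since $\bS$ is never known exactly, one also wants \emph{robust identifiability}: a small error
in $\bS$ should cause only a small error in $\bL$. This cannot be expected at all parameter
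values. Sankararaman, Louis and Goyal \cite{SLG19} showed that the condition number is
unbounded near a non-identifiable point of a bow-free path on four vertices. They also showed
that bow-free paths have condition number $O(n^2)$ under a diagonal dominance condition, which
holds with high probability in a random model with small weights. They later extended this to
other bow-free graphs \cite{SLG20}. Behind these results is the following question, paraphrased
from \cite[Question~1.1]{SLG19}.

\begin{question}[Informal]\label{q:informal}
If an LSEM is identifiable, is recovery stable at most of its parameter values?
\end{question}

The meaning of ``most'' is left open in \cite{SLG19}, because there is no canonical
distribution on the parameters. Instability under one distribution would thus not settle the
question: smaller weights, or weaker confounding, might restore stability. To remove the
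dependence on the distribution, we ask whether there has to be even \emph{one} stable parameter
value.

\xhdr{Notation.} We write $\sigma_{uv}$, $\Lambda_{uv}$ and $\Omega_{uv}$ for matrix entries,
$\pa(v)$ for the set of parents of $v$, and $\ip{\cdot}{\cdot}$ for covariance. A \emph{source}
is a vertex without parents. Every vertex counts as its own ancestor. For matrices
$\mathbf A,\mathbf B$, let $\Rel(\mathbf A,\mathbf B)$ be the maximum of
$|A_{uv}-B_{uv}|/|A_{uv}|$ over the nonzero entries of $\mathbf A$. An \emph{instance} of $G$
is a parameter value in which every edge of $E\cup F$ has nonzero weight. The other parameter
values belong to proper subgraphs of $G$ and have measure zero.

\begin{definition}[Condition number, after \cite{SS16,SLG19}]\label{def:kappa}
If $(\bL,\bO)$ is the only parameter value with covariance $\bS$, its relative
$\ell_\infty$-condition number is
\[
\kappa(\bL,\bS)=\lim_{\gamma\to0^+}\ \sup\ \frac{\Rel(\bL,\tilde\bL)}{\Rel(\bS,\tilde\bS)}.
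\]
The supremum is over parameter values $(\tilde\bL,\tilde\bO)$ whose covariance
$\tilde\bS\ne\bS$ satisfies $|\tilde\sigma_{uv}-\sigma_{uv}|\le\gamma|\sigma_{uv}|$ for all
$u,v$. If $(\bL,\bO)$ is not the only one, we put $\kappa=\infty$. The \emph{best-case
condition number} $\kappa^*(G)$ is the infimum of $\kappa$ over all instances of $G$.
\end{definition}

We admit only perturbations that fit the model exactly. A lower bound on $\kappa$ therefore
applies to every recovery algorithm that is correct on exact inputs.

\begin{definition}[Just-identified graphs]\label{def:just}
Two vertices are \emph{linked} if they have ancestors that are equal or joined by a bidirected
edge. Let $\cS(G)$ be the set of positive definite matrices that vanish on all unlinked pairs.
A \emph{restriction} is a linked pair of distinct vertices that is not in $F$. A generically
identifiable graph is \emph{just-identified} if it has exactly $|E|$ restrictions.
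\end{definition}

Each $X_v$ is a combination of the noises of the ancestors of $v$, so the matrix
\eqref{eq:cov} always lies in $\cS(G)$. The restrictions are the equations available for
finding the $|E|$ unknown effects (Lemma~\ref{lem:elim}).

\begin{question}[Formal]\label{q:formal}
Is $\kappa^*(G)$ bounded by a polynomial in $n$ for all HTC-identifiable graphs?
\end{question}

\subsection{Our Contributions}

Our main result answers Question~\ref{q:formal} in the negative. In it, $\mathbf e_m$ is a
standard basis vector and $\bS_b$ is a column of $\bS$.

\begin{theorem}[Instability Everywhere]\label{thm:main}
For every $N\ge0$ there is a just-identified, HTC-identifiable graph $G_N$ on $n=13N+21$
vertices, with a directed edge $e$ and vertices $m,b$, that has the following property. Let
$(\bL,\bO)$ be any instance of $G_N$, let $\bS$ be its covariance, let $\gamma\ge0$, and let
$\tilde\bS$ be either of the matrices
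\[
\text{\rm(a)}\quad \bS+\gamma\,\sigma_{mm}\,\mathbf e_m\mathbf e_m^T,
\qquad\qquad
\text{\rm(b)}\quad \bS+\gamma\,\bS_b\bS_b^T/\sigma_{bb}.
\]
Then exactly one parameter value $(\tilde\bL,\tilde\bO)$ has covariance $\tilde\bS$, and
\begin{equation}\label{eq:main}
\tilde\Lambda_e=(1+\gamma)^{2^N}\Lambda_e .
\end{equation}
In particular, every instance is determined by its covariance, and $\kappa^*(G_N)\ge2^N$. In
$G_N$ every vertex has at most two parents, every directed path has at most three edges, and
the total degree is bounded by an absolute constant.
\end{theorem}

Thus Question~\ref{q:informal} has a negative answer, with probability one, under every
distribution that gives the edges nonzero weights. Identity \eqref{eq:main} also covers
perturbations that are not infinitesimal. For $\gamma=1/\mathrm{poly}(n)$, the regime of
\cite{SLG20}, the effect is multiplied by a doubly exponential factor.

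Perturbation (a) adds independent measurement noise to $X_m$. Perturbation (b) changes the
variance of $X_b$ and keeps the conditional law of all other variables given $X_b$. The
statistical size of (b) does not depend on the instance. This gives a lower bound that makes no
reference to a norm on $\bS$.

\begin{corollary}[Sample Complexity]\label{cor:samples}
For every instance $(\bL,\bO)$ of $G_N$ there is a parameter value with
$\tilde\Lambda_e=2\Lambda_e$ such that any test that tells the two apart, with error
probability at most $1/3$ under each, needs at least $\frac89\cdot4^N$ independent samples.
\end{corollary}

\begin{remark}\label{rem:tame}
The instability does not need tiny weights or a nearly singular covariance. Give every edge of
$G_N$ the same weight $\delta$ and every noise variance one. The degrees are bounded, so for a
small enough absolute constant $\delta$ the eigenvalues of $\bS$ lie in $[1/2,2]$ for all $N$.
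\end{remark}

Next we show that Theorem~\ref{thm:main} cannot be improved in three respects.

\begin{theorem}[Existence of Stable Instances]\label{thm:upper}
Let $G$ have $n$ vertices.
\begin{enumerate}
\item If $G$ is just-identified and HTC-identifiable, then $\kappa^*(G)\le n2^n$.
\item If in addition every vertex has at most one parent, then $\kappa^*(G)\le2n$.
\item If $G$ is any bow-free graph, then $\kappa^*(G)\le2$.
\end{enumerate}
\end{theorem}

So among just-identified HTC-identifiable graphs on at most $n$ vertices, the largest best-case
condition number is $2^{\Theta(n)}$, and it jumps from at most linear to exponential between
in-degree one and two.

Finally, Section~\ref{sec:path} shows that bow-freeness cannot be relaxed in the stability
theorem of \cite{SLG19} itself. After one bidirected edge of a bow-free path is moved, almost
every instance that satisfies the diagonal dominance condition has $\kappa\ge2^{n-2}/n^2$.

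\subsection{Related work}

To our knowledge, no identifiable LSEM was previously known to be ill-conditioned at all of its
instances. We describe the closest results and the ideas that we borrow.

\xhdr{Stability.} Schulman and Srivastava \cite{SS16} introduced condition numbers to causal
identification. They constructed semi-Markovian models with condition number
$\Omega(\exp(n^{0.49}))$ at a specially chosen distribution. Further bounds in the
nonparametric setting are given by Gordon, Kumar, Schulman and Srivastava \cite{GKSS21} and by
Bellot \cite{Bellot26}. For LSEMs, the closest works are \cite{SLG19,SLG20}. The lower bound of
\cite{SLG19}, like the classical problem of weak instruments \cite{StaigerStock}, comes from
parameters close to a non-identifiable point. Mareis, Sturma and Drton \cite{MSD26} develop
statistical inference for half-trek estimators. Corollary~\ref{cor:samples} limits what any
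estimator can achieve on $G_N$.

\xhdr{Identifiability.} The elimination of $\bO$ in Lemma~\ref{lem:elim} is standard; see
\cite{FDD12}. The idea of using missing bidirected edges to encode arithmetic appears in the
hardness proof of D\"orfler, van der Zander, Bl\"aser and Li\'skiewicz \cite{DZBL24}. They
program their gadgets by choosing the entries of $\bS$. Here we cannot choose any number, so
the arithmetic has to be forced by the graph. We force it with minors of $\bS$ that are
monomials in the parameters. The expansion of minors in terms of the graph is due to Sullivant,
Talaska and Draisma \cite{STD10}, and Weihs et al.\ \cite{Weihs18} use minors for
identification. Hollering, Misra and Sturma \cite{HMS26} study the degree of identifying
formulas for algorithmic purposes. Repeated squaring, and the dominant-monomial argument of
Section~\ref{sec:upper}, are standard devices.

\section{In-degree Two --- Graphs with No Stable Instance}\label{sec:main}

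In this section we prove Theorem~\ref{thm:main} and Corollary~\ref{cor:samples}. The main step
is a gadget that forces three edge weights to satisfy $z=c\,x/y$, where $c$ depends only on a
few nearby entries of $\bS$. Two copies of it map a pair $(x,y)$ to $(c\,x/y,\ c'\,y/x)$, which
squares the ratio of the pair up to a factor. We then repeat this step.

\subsection{The construction}

The graph has \emph{hubs} $p_0,\dots,p_{N+1}$. Hub $p_i$ has two parents $o_i$ and $o_i'$, both
sources. We write
\[
x_i=\Lambda_{o_ip_i},\qquad y_i=\Lambda_{o_i'p_i}.
\]
The rest of the graph consists of gadgets. Each gadget has five private vertices and comes with
three lists: directed edges, \emph{generating} bidirected edges, and \emph{forbidden} pairs.

\xhdr{Division gadget.} It joins a hub $p$ with parents $o,o'$ to a hub $q$ with parents
$r,r'$. Its private vertices are $s,h,a,k,\ell$.
\begin{itemize}
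\item Directed edges: $s\to h$, $p\to a$, $s\to\ell$, $q\to\ell$, $a\to k$, $p\to k$.
\item Generating edges: $o\bi h$, $o'\bi\ell$, $p\bi s$, $a\bi q$, $k\bi r$.
\item Forbidden pairs: $ph$, $ah$, $p\ell$, $a\ell$, $kq$, $ks$, $k\ell$.
\end{itemize}
For each $1\le i\le N+1$ we put two division gadgets between $p=p_{i-1}$ and $q=p_i$. In the
first, $(o,o',r,r')=(o_{i-1},o'_{i-1},o_i,o'_i)$. In the second,
$(o,o',r,r')=(o'_{i-1},o_{i-1},o'_i,o_i)$.

\xhdr{Start gadget.} There is one copy, attached to $(q,r,r')=(p_0,o_0,o_0')$. Its private
vertices are $b,w,a,k,\ell$.
\begin{itemize}
\item Directed edges: $b\to a$, $b\to\ell$, $q\to\ell$, $a\to k$, $b\to k$.
\item Generating edges: $b\bi w$, $a\bi q$, $k\bi r$.
\item Forbidden pairs: $wa$, $w\ell$, $a\ell$, $kq$, $kb$, $k\ell$, $r'q$.
\end{itemize}

Let $H$ be the mixed graph formed by all the directed and generating edges. The graph $G_N$ has
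the same directed edges. Its bidirected edges are all pairs of distinct vertices that are
linked in $H$ and are not forbidden. We let $m=o_0'$, let $b$ be as in the start gadget, and
let $e$ be the edge $o_{N+1}\to p_{N+1}$.

\subsection{Helper lemmas}

Throughout, given $\bS\in\cS(G)$ and any $\bL$ supported on $E$, we take a random vector $\bX$
with covariance $\bS$ and define
\[
\eta_v=X_v-\sum_{u\in\pa(v)}\Lambda_{uv}X_u,\qquad \Omega_{uv}=\ip{\eta_u}{\eta_v}.
\]
We say that a restriction $uv$ \emph{holds} if $\Omega_{uv}=0$.

\begin{lemma}\label{lem:elim}
For any $G$ and any $\bS\in\cS(G)$, the parameter values with covariance $\bS$ correspond
bijectively to the matrices $\bL$ for which all restrictions hold.
\end{lemma}

\begin{proof}
By \eqref{eq:cov}, the only candidate for $\bO$ is the matrix just defined, and it is positive
definite. If $u$ and $v$ are unlinked, then every vertex of $\pa(u)\cup\{u\}$ is unlinked to
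every vertex of $\pa(v)\cup\{v\}$, so $\Omega_{uv}=0$. The only other entries that are required
to vanish are the restrictions.
\end{proof}

\begin{lemma}\label{lem:graph}
The restrictions of $G_N$ are exactly the forbidden pairs. The graph is HTC-identifiable and
just-identified, and it has the size, in-degree, path length and degree stated in
Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
No generating edge is forbidden, so $H$ is a subgraph of $G_N$. Descendants of two vertices
that are linked in $H$ are again linked in $H$. Hence $G_N$ and $H$ have the same linked pairs.
Every forbidden pair is linked. In a division gadget, $kq$ is linked through $k\bi r$ and the
other six pairs through $p\bi s$. In the start gadget, $wa$ and $w\ell$ are linked through
$b\bi w$, the pair $kq$ through $k\bi r$, and each remaining pair has a common ancestor. This
proves the first claim.

There are $3(N+2)+10(N+1)+5=13N+21$ vertices. There are $14(N+1)+7$ restrictions, and the
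number of directed edges is $2(N+2)+12(N+1)+5$, which is the same. No vertex has more than two
parents, and the longest directed paths have the form $o\to p\to a\to k$. Each vertex has at
most $5$ ancestors, $8$ descendants and $4$ generating edges, so it is linked to a bounded
number of vertices.

The following table gives the sets $Y_v$ and the half-treks required in
Appendix~\ref{app:prior}. Here $k_1,k_2$ are the copies of $k$ in the two gadgets between
$p_{i-1}$ and $p_i$.
\[
\begin{array}{c|c|l}
\multicolumn{3}{c}{\text{division gadgets}}\\
v&Y_v&\text{half-treks}\\ \hline
h&p&p\bi s\\
a&h&h\bi o\to p\\
\ell&p,a&p\bi s,\ \ a\bi q\\
k&s,\ell&s\bi a,\ \ \ell\bi o'\to p\\
p_i&k_1,k_2&k_1\bi o_i,\ \ k_2\bi o_i'
\end{array}
\qquad
\begin{array}{c|c|l}
\multicolumn{3}{c}{\text{start gadget}}\\
v&Y_v&\text{half-treks}\\ \hline
a&w&w\bi b\\
\ell&w,a&w\bi b,\ \ a\bi q\\
k&b,\ell&b\bi a,\ \ \ell\bi b\\
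p_0&k,o_0'&k\bi o_0,\ \ o_0'\text{ (trivial)}
\end{array}
\]
Put the sources first, then the right table, then the left table for $i=1,\dots,N+1$, reading
each from top to bottom. In this order every member of $Y_v$ precedes $v$.
\end{proof}

We now analyze a division gadget. Write $x=\Lambda_{op}$, $y=\Lambda_{o'p}$ and
$z=\Lambda_{rq}$, and consider the minors
\[
\Delta_2=\det\bS_{(p,a),(s,h)},\qquad \Delta_3=\det\bS_{(p,a,k),(s,q,\ell)}.
\]
We call $\bS\in\cS(G_N)$ \emph{regular at the gadget} if the numbers $\sigma_{oh}$,
$\sigma_{o'\ell}$, $\sigma_{ps}$, $\sigma_{aq}$, $\sigma_{kr}$, $\Delta_2$, $\Delta_3$ are all
nonzero.

\begin{lemma}\label{lem:div}
Fix a division gadget.
\begin{enumerate}
\item The covariance of every instance of $G_N$ is regular at the gadget.
\item Let $\bS$ be regular at the gadget. Fix the weights of the edges into $p$ and $q$, with
$x,y\ne0$. The six directed edges of the gadget can be given weights for which its seven
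restrictions hold if and only if
\begin{equation}\label{eq:div}
z=c(\bS)\,\frac xy,\qquad\text{where}\quad
c(\bS)=-\frac{\Delta_3\,\sigma_{oh}}{\Delta_2\,\sigma_{o'\ell}\,\sigma_{kr}}\ne0 .
\end{equation}
In that case the six weights are unique.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets $A=\{o,o',p,a,k\}$ and $B=\{r',r,q,s,h,\ell\}$ are disjoint, and each contains all
ancestors of its members. Every generating edge has a private endpoint, so the only generating
edges between $A$ and $B$ are the five of this gadget. This gives the following table, in which
$0$ is an unlinked pair, $*$ is a bidirected edge and $\mathsf R$ is a restriction.
\[
\begin{array}{c|cccccc}
 &r'&r&q&s&h&\ell\\ \hline
o &0&0&0&0&*&0\\
o'&0&0&0&0&0&*\\
p &0&0&0&*&\mathsf R&\mathsf R\\
a &0&0&*&*&\mathsf R&\mathsf R\\
k &0&*&\mathsf R&\mathsf R&*&\mathsf R
\end{array}
\]
Take any $\bS\in\cS(G_N)$ and any $\bL$. Expanding $\ip{\eta_u}{\eta_v}$ and using the zeros of
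the table, we get
\begin{equation}\label{eq:same}
\Omega_{oh}=\sigma_{oh},\quad \Omega_{o'\ell}=\sigma_{o'\ell},\quad
\Omega_{ps}=\sigma_{ps},\quad \Omega_{aq}=\ip{\eta_a}{X_q}=\sigma_{aq},\quad
\Omega_{kr}=\sigma_{kr}.
\end{equation}
Since $X_p=\eta_p+x\eta_o+y\eta_{o'}$ and $X_q=\eta_q+z\eta_r+\Lambda_{r'q}\eta_{r'}$, we also
have
\begin{equation}\label{eq:hub}
\ip{X_p}{\eta_h}=\Omega_{ph}+x\sigma_{oh},\quad
\ip{X_p}{\eta_\ell}=\Omega_{p\ell}+y\sigma_{o'\ell},\quad
\ip{\eta_k}{X_q}=\Omega_{kq}+z\sigma_{kr}.
\end{equation}

Suppose that the six restrictions other than $k\ell$ hold. In the two minors, replacing
$X_a,X_k$ by $\eta_a,\eta_k$ subtracts multiples of earlier rows, and replacing $X_h,X_\ell$ by
$\eta_h,\eta_\ell$ subtracts multiples of earlier columns. Hence
\begin{align}
\Delta_2&=\det\begin{pmatrix}\sigma_{ps}&x\sigma_{oh}\\ \Omega_{as}&0\end{pmatrix}
=-x\,\sigma_{oh}\,\Omega_{as},\label{eq:d2}\\
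\Delta_3&=\det\begin{pmatrix}\sigma_{ps}&0&y\sigma_{o'\ell}\\
\Omega_{as}&\sigma_{aq}&0\\ 0&z\sigma_{kr}&\Omega_{k\ell}\end{pmatrix}
=\sigma_{ps}\sigma_{aq}\,\Omega_{k\ell}+yz\,\sigma_{o'\ell}\,\sigma_{kr}\,\Omega_{as}.
\label{eq:d3}
\end{align}
At an instance we have $\Omega_{k\ell}=0$. By \eqref{eq:same}, \eqref{eq:d2} and \eqref{eq:d3},
each of the seven numbers in the definition of regularity is then a product of edge weights, up
to sign. This proves (1).

For (2), the six restrictions other than $k\ell$ are the following equations. The second one
has been simplified using the first and \eqref{eq:hub}.
\begin{align*}
ph:&\quad \sigma_{ps}\,\Lambda_{sh}=\sigma_{ph}-x\sigma_{oh},\\
ah:&\quad x\sigma_{oh}\,\Lambda_{pa}=\sigma_{ah}-\Lambda_{sh}\sigma_{as},\\
p\ell:&\quad \sigma_{ps}\,\Lambda_{s\ell}=\sigma_{p\ell}-y\sigma_{o'\ell},\\
a\ell:&\quad \sigma_{aq}\,\Lambda_{q\ell}
   =\ip{X_a-\Lambda_{pa}X_p}{X_\ell-\Lambda_{s\ell}X_s},\\
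kq:&\quad \sigma_{aq}\,\Lambda_{ak}=\sigma_{kq}-z\sigma_{kr},\\
ks:&\quad \sigma_{ps}\,\Lambda_{pk}=\sigma_{ks}-\Lambda_{ak}\sigma_{as}.
\end{align*}
Each line introduces one new unknown with a nonzero coefficient, so there is exactly one
solution. For this solution, \eqref{eq:d2} gives $\Omega_{as}=-\Delta_2/(x\sigma_{oh})$.
Substituting this into \eqref{eq:d3} and using $\sigma_{ps}\sigma_{aq}\ne0$, we see that
$\Omega_{k\ell}=0$ if and only if \eqref{eq:div} holds.
\end{proof}

The start gadget uses the same $3\times3$ minor, with $b$ in the roles of both $p$ and $s$.
With its vertex names, put
\[
\Delta=\det\bS_{(b,a,k),(b,q,\ell)},\qquad
\alpha_v=\sigma_{bv}-\sigma_{bb}\,\sigma_{wv}/\sigma_{bw}\quad(v=a,\ell).
\]
We call $\bS\in\cS(G_N)$ \emph{regular at the start gadget} if $\sigma_{bw}$, $\sigma_{aq}$,
$\sigma_{kr}$, $\sigma_{r'q}$, $\alpha_a$, $\alpha_\ell$, $\Delta$ are all nonzero.

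\begin{lemma}\label{lem:start}
The covariance of every instance is regular at the start gadget. If $\bS$ is regular there,
then the seven restrictions of the gadget have exactly one solution in $x_0$, $y_0$ and the
weights of its five directed edges. This solution has
\begin{equation}\label{eq:start}
x_0=\frac{\Delta}{\sigma_{kr}\,\alpha_a\,\alpha_\ell}\ne0,\qquad
y_0=\frac{\sigma_{r'q}}{\sigma_{r'r'}}\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
The set $\{b,w,a,k,\ell,q,r,r'\}$ contains all ancestors of its members, and the only
generating edges inside it are the three of the gadget. So $b$ and $w$ are unlinked to $q,r,r'$,
and the pairs $ar$, $ar'$, $kr'$, $rr'$ are unlinked. As before, this gives
$\Omega_{bw}=\sigma_{bw}$, $\Omega_{aq}=\ip{\eta_a}{X_q}=\sigma_{aq}$ and
$\Omega_{kr}=\sigma_{kr}$. These three numbers are nonzero under either hypothesis of the
lemma. The six restrictions other than $k\ell$ read
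\begin{align*}
r'q:&\quad \sigma_{r'r'}\,y_0=\sigma_{r'q},&
a\ell:&\quad \sigma_{aq}\,\Lambda_{q\ell}
   =\ip{X_a-\Lambda_{ba}X_b}{X_\ell-\Lambda_{b\ell}X_b},\\
wa:&\quad \sigma_{bw}\,\Lambda_{ba}=\sigma_{wa},&
kq:&\quad \sigma_{aq}\,\Lambda_{ak}=\sigma_{kq}-x_0\sigma_{kr},\\
w\ell:&\quad \sigma_{bw}\,\Lambda_{b\ell}=\sigma_{w\ell},&
kb:&\quad \sigma_{bb}\,\Lambda_{bk}=\sigma_{kb}-\Lambda_{ak}\sigma_{ab}.
\end{align*}
For each $x_0$ they have exactly one solution. It satisfies $\Omega_{ba}=\alpha_a$ and
$\Omega_{b\ell}=\alpha_\ell$. The row and column operations used for \eqref{eq:d3} give
\begin{equation}\label{eq:d}
\Delta=\det\begin{pmatrix}\sigma_{bb}&0&\alpha_\ell\\ \alpha_a&\sigma_{aq}&0\\
0&x_0\sigma_{kr}&\Omega_{k\ell}\end{pmatrix}
=\sigma_{bb}\sigma_{aq}\,\Omega_{k\ell}+x_0\,\sigma_{kr}\,\alpha_a\,\alpha_\ell .
\end{equation}
At an instance, $\alpha_a$ and $\alpha_\ell$ are the weights of the edges $b\bi a$ and
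$b\bi\ell$, so they are nonzero. Then $\sigma_{r'q}=y_0\sigma_{r'r'}$ and
$\Delta=x_0\sigma_{kr}\alpha_a\alpha_\ell$ are nonzero too. For regular $\bS$, \eqref{eq:d}
shows that $\Omega_{k\ell}=0$ exactly when $x_0$ is as in \eqref{eq:start}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The claims about the graph are in Lemma~\ref{lem:graph}. Call $\bS\in\cS(G_N)$ \emph{regular}
if it is regular at every gadget. By Lemmas~\ref{lem:div} and~\ref{lem:start}, the covariance
of every instance is regular.

Let $\bS$ be regular. The restrictions of a gadget involve only the weights of its own directed
edges and of the edges into its hubs. We apply Lemma~\ref{lem:start}, and then
Lemma~\ref{lem:div} to the two gadgets between $p_{i-1}$ and $p_i$ for $i=1,\dots,N+1$. It
follows that exactly one $\bL$ makes all restrictions hold. Its hub weights are nonzero, and
they are given by \eqref{eq:start} and
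\[
x_i=c_i\,\frac{x_{i-1}}{y_{i-1}},\qquad y_i=c_i'\,\frac{y_{i-1}}{x_{i-1}},
\]
where $c_i$ and $c_i'$ are the values of $c(\bS)$ for the two gadgets. By
Lemma~\ref{lem:elim}, exactly one parameter value has covariance $\bS$. Since
$x_i/y_i=(c_i/c_i')(x_{i-1}/y_{i-1})^2$, we obtain
\begin{equation}\label{eq:power}
\Lambda_e=x_{N+1}=C(\bS)\Bigl(\frac{x_0}{y_0}\Bigr)^{2^N},\qquad
C(\bS)=c_{N+1}\prod_{i=1}^N\Bigl(\frac{c_i}{c_i'}\Bigr)^{2^{N-i}}.
\end{equation}
Both $C(\bS)$ and regularity at the division gadgets depend only on off-diagonal entries that
involve no private vertex of the start gadget.

Now let $\bS$ be the covariance of an instance. We check that each of the two perturbations
gives a regular matrix, leaves $C$ unchanged, and multiplies $x_0/y_0$ by $1+\gamma$. Then
\eqref{eq:main} follows from \eqref{eq:power}.

\xhdr{Perturbation (a).} Increasing a diagonal entry keeps the matrix in $\cS(G_N)$. The entry
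$\sigma_{mm}$ is the denominator of $y_0$ in \eqref{eq:start}. It occurs nowhere else in
\eqref{eq:start}, in $C$, or in the conditions for regularity. So $\tilde\bS$ is regular, $x_0$
and $C$ are unchanged, and $y_0$ is divided by $1+\gamma$.

\xhdr{Perturbation (b).} The vertices linked to $b$ are exactly the five private vertices of
the start gadget, and any two of these are linked. The added matrix is positive semidefinite
and is supported on this $5\times5$ block. Hence $\tilde\bS\in\cS(G_N)$, and $\sigma_{aq}$,
$\sigma_{kr}$, $\sigma_{r'q}$, $\sigma_{r'r'}$ and all entries used by the division gadgets are
unchanged. For all $u,v$ we have
\begin{equation}\label{eq:schur}
\tilde\sigma_{bv}=(1+\gamma)\sigma_{bv},\qquad
\tilde\sigma_{uv}-\frac{\tilde\sigma_{bu}\tilde\sigma_{bv}}{\tilde\sigma_{bb}}
=\sigma_{uv}-\frac{\sigma_{bu}\sigma_{bv}}{\sigma_{bb}}=:\sigma_{uv\mid b}.
\end{equation}
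In terms of these conditional covariances,
\[
\alpha_v=-\frac{\sigma_{bb}}{\sigma_{bw}}\,\sigma_{wv\mid b},\qquad
\Delta=\sigma_{bb}\bigl(\sigma_{aq\mid b}\,\sigma_{k\ell\mid b}
-\sigma_{a\ell\mid b}\,\sigma_{kq\mid b}\bigr).
\]
Thus $\alpha_a$ and $\alpha_\ell$ are unchanged, while $\sigma_{bw}$ and $\Delta$ are
multiplied by $1+\gamma$. So $\tilde\bS$ is regular, $y_0$ and $C$ are unchanged, and $x_0$ is
multiplied by $1+\gamma$.

\medskip
Finally, under (a) we have $\Rel(\bS,\tilde\bS)=\gamma$ and
$\Rel(\bL,\tilde\bL)\ge(1+\gamma)^{2^N}-1\ge2^N\gamma$. Therefore $\kappa(\bL,\bS)\ge2^N$ at
every instance. \qed

\subsection{Proof of Corollary~\ref{cor:samples}}

We use the standard two-point argument \cite[Chapter~2]{Tsybakov}. Apply perturbation (b) with
$\gamma=2^{1/2^N}-1\le2^{-N}$, so that $\tilde\Lambda_e=2\Lambda_e$. By \eqref{eq:schur}, the
two Gaussian laws have the same conditional law given $X_b$. Their Kullback--Leibler divergence
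is therefore that of the two marginal laws of $X_b$:
\[
\mathrm{KL}\bigl(\mathcal N(0,\tilde\bS)\,\big\|\,\mathcal N(0,\bS)\bigr)
=\tfrac12\bigl(\gamma-\ln(1+\gamma)\bigr)\le\gamma^2/4 .
\]
By Pinsker's inequality, the laws of $M$ independent samples are within total variation
distance $\sqrt{M\gamma^2/8}$. A test with both error probabilities at most $1/3$ needs this
distance to be at least $1/3$. Hence $M\ge8/(9\gamma^2)\ge\frac89\cdot4^N$. \qed

\section{Instability Example with a Single Bow}\label{sec:path}

In this section we return to the path $1\to2\to\dots\to n$, and write
$\lambda_i=\Lambda_{i,i+1}$. The stability theorem of \cite{SLG19} gives $\kappa=O(n^2)$ when
the graph is bow-free and the instance satisfies
\begin{equation}\label{eq:dom}
|\sigma_{i-1,i}|,\ |\sigma_{i,i+1}|,\ |\sigma_{i-1,i+1}|\le\sigma_{ii}/5,\qquad
n^{-2}\le|\lambda_i|\le1\qquad(1\le i\le n-1),
\end{equation}
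where terms with index $0$ are omitted. Take the bow-free path with bidirected edges $i\bi j$
for all $|i-j|\ge2$, and replace its edge $1\bi n$ by $1\bi2$. Call the result $P_n$. It has
exactly one bow. The change forces the recurrence of \cite{SLG19} to be solved from the far end
of the path, which turns its contraction into an expansion.

\begin{proposition}\label{prop:path}
For $n\ge4$, the graph $P_n$ is just-identified and HTC-identifiable. Almost every instance
that satisfies \eqref{eq:dom} has $\kappa\ge2^{n-2}/n^2$.
\end{proposition}

\begin{proof}
All pairs are linked. The $n-1$ restrictions are $\{1,n\}$ and $\{i,i+1\}$ for $2\le i\le n-1$.
The half-trek criterion holds in the order $1,n,n-1,\dots,2$, with $Y_n=\{1\}$ and
$Y_i=\{i+1\}$ for $2\le i\le n-1$. Each half-trek is a single bidirected edge. The restrictions
read
\[
\sigma_{1,n-1}\,\lambda_{n-1}=\sigma_{1n},\qquad
d_i\,\lambda_{i-1}=\sigma_{i,i+1}-\lambda_i\sigma_{ii},\quad\text{where }
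d_i=\sigma_{i-1,i+1}-\lambda_i\sigma_{i-1,i}.
\]
The quantities $\sigma_{1,n-1}$ and $d_i$ are polynomials in the parameters. At $\bL=0$ they
equal $\Omega_{1,n-1}$ and $\Omega_{i-1,i+1}$, so they are nonzero at almost every instance. At
such an instance, the equations have a unique solution for every matrix near $\bS$, and it
depends smoothly on the matrix.

Multiply $\sigma_{1n}$ by $1+\gamma$, and let a dot denote the derivative at $\gamma=0$. As
$n\ge4$, this entry occurs only in the first equation. Therefore
\[
\dot\lambda_{n-1}=\lambda_{n-1},\qquad
d_i\,\dot\lambda_{i-1}=-(\sigma_{ii}-\lambda_{i-1}\sigma_{i-1,i})\,\dot\lambda_i .
\]
By \eqref{eq:dom}, $|d_i|\le\frac25\sigma_{ii}$ and
$|\sigma_{ii}-\lambda_{i-1}\sigma_{i-1,i}|\ge\frac45\sigma_{ii}$. So
$|\dot\lambda_{i-1}|\ge2|\dot\lambda_i|$, and
$\kappa\ge|\dot\lambda_1/\lambda_1|\ge2^{n-2}|\lambda_{n-1}|\ge2^{n-2}/n^2$.
\end{proof}

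Theorem~\ref{thm:upper}(2) nevertheless gives $\kappa^*(P_n)\le2n$. A graph can thus be
unstable on a large and natural region and stable elsewhere. This is the possibility that
Theorem~\ref{thm:main} excludes for $G_N$.

\section{When Does a Graph Have a Stable Instance?}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. We first bound the degree of the identifying
formulas. We then pick a covariance at which each formula is close to a monomial. Let
$\sigma_1,\dots,\sigma_t$ be the free coordinates on $\cS(G)$, namely the diagonal entries and
one entry for each linked pair of distinct vertices.

\begin{lemma}\label{lem:degree}
Let $G$ be just-identified and HTC-identifiable. Put $D=(n-1)2^{n-1}$, or $D=n-1$ if every
vertex has at most one parent. There are a nonzero polynomial $Q$ and rational functions $R_f$
$(f\in E)$ of $\sigma_1,\dots,\sigma_t$, with numerators and denominators of degree at most
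$D$, such that the following holds. If $\bS\in\cS(G)$ and $Q(\bS)\ne0$, then exactly one
parameter value has covariance $\bS$, it is an instance, and $\Lambda_f=R_f(\bS)$.
\end{lemma}

\begin{proof}
Take the sets $Y_v$ and the order from Appendix~\ref{app:prior}. Following this order, we
define combinations $\zeta_v=\sum_{u\in\pa(v)\cup\{v\}}P_{vu}X_u$ whose coefficients are
polynomials in $\bS$. For a source, let $\zeta_v=X_v$. Otherwise, form the matrix with rows
$y\in Y_v$ and columns $u\in\pa(v)\cup\{v\}$ whose entries are $\ip{\zeta_y}{X_u}$ if
$y\in\htr(v)$, and $\ip{X_y}{X_u}$ if not. It has one more column than it has rows. Let
$(P_{vu})_u$ be its vector of signed maximal minors, which lies in its kernel.

Let $D_v$ be the largest degree of a coefficient of $\zeta_v$. Then
\[
D_v\le|\pa(v)|+\sum_{y\in Y_v\cap\htr(v)}D_y,
\]
and the sum runs over earlier vertices. By induction, the $j$th vertex has
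$D_v\le(n-1)2^{j-1}$. If all in-degrees are at most one, each vertex that is not a source
raises the largest degree so far by at most one, so $D_v\le n-1$.

We now use Lemma~\ref{lem:htc} and induct along the order. If all $P_{vv}(\bS)$ are nonzero,
then the kernels above are one-dimensional, and any parameter value with covariance $\bS$ has
$\zeta_v=P_{vv}\eta_v$. That is, $\Lambda_{uv}=R_{uv}(\bS)$ with $R_{uv}=-P_{vu}/P_{vv}$. The
same induction shows that all $P_{vv}$ are nonzero at a generic parameter value. Indeed, up to
sign, $P_{vv}$ is the determinant of the matrix in Lemma~\ref{lem:htc} times the product of
$P_{yy}$ over $y\in Y_v\cap\htr(v)$.

So the map \eqref{eq:cov} has a smooth left inverse near a generic instance. As $G$ is
just-identified, the parameter space has dimension $n+|F|+|E|=t$. By the inverse function
theorem, the covariances of the nearby instances fill an open subset of $\cS(G)$. It follows
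that $\bL=R(\bS)$ satisfies the restrictions identically in $\bS$. It also follows that the
resulting weights of all edges in $E\cup F$ are nonzero rational functions. Let $Q$ be the
product of their numerators and of all the $P_{vv}$, and apply Lemma~\ref{lem:elim}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We begin with (1) and (2). The set where $Q\ne0$ is open in $\cS(G)$. On it,
Lemma~\ref{lem:degree} and Definition~\ref{def:kappa} give
\begin{equation}\label{eq:logder}
\kappa(\bL,\bS)=\max_{f\in E}\ \sum_{j=1}^t
\Bigl|\frac{\sigma_j}{R_f}\,\frac{\partial R_f}{\partial\sigma_j}\Bigr| .
\end{equation}
Choose real numbers $w_1,\dots,w_t$ that are linearly independent over $\mathbb Q$, negative
for the diagonal coordinates and positive for the others. Put $\sigma_j=\tau^{w_j}$ and let
$\tau\to0^+$. For small $\tau$ the matrix is strictly diagonally dominant, so it lies in
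$\cS(G)$.

Distinct monomials become distinct powers of $\tau$. Hence every nonzero polynomial $P$ has a
single dominant monomial $\prod_j\sigma_j^{\mu_j}$. It follows that $P\ne0$ for small $\tau$
and that $(\sigma_j/P)\,\partial P/\partial\sigma_j\to\mu_j$, where $\sum_j\mu_j\le\deg P$. We
apply this to $Q$ and to the numerator and denominator of each $R_f$. For small $\tau$ the
matrix is the covariance of an instance, and \eqref{eq:logder} tends to a limit that is at most
$2D$. This proves (1) and (2).

For (3), give the directed edges weight $\delta$, the bidirected edges weight $\delta^2$, and
the noises variance one. Let $\delta\to0^+$, with implied constants that depend on $G$. Then
$\bS=\bI+O(\delta)$, and $\sigma_{uv}=\delta+O(\delta^2)$ for each edge $u\to v$. Since $G$ is
bow-free, each such pair $uv$ is a restriction. In topological order, these restrictions give a
linear system for the weights into $v$, with matrix
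$(\ip{\eta_u}{X_{u'}})_{u,u'\in\pa(v)}=\bI+O(\delta)$. So they determine $\bL$ uniquely and
smoothly for covariances near $\bS$. Differentiate $\Omega_{uv}=0$ in a direction whose entries
satisfy $|\dot\sigma_{ij}|\le|\sigma_{ij}|$. This gives
\[
\dot\Lambda_{uv}+O(\delta)\max_{f\in E}|\dot\Lambda_f|
=\dot\sigma_{uv}-\delta\,\dot\sigma_{uu}+O(\delta^2).
\]
The right side is at most $2\delta+O(\delta^2)$ in absolute value. Therefore
$\kappa\le2+O(\delta)$, which proves (3). \qed

\section{Consequences for Practitioners and Open Questions}

A numerical test for ill-conditioned instances is proposed in \cite{SLG19}. Our results show
that when such a test fails, the graph alone may be responsible, so that no other population
obeying the same hypothesis would do better. The half-trek criterion does not prevent this,
even for sparse graphs with well-conditioned covariance (Remark~\ref{rem:tame}). Nor would a
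goodness-of-fit test reveal the measurement error in Theorem~\ref{thm:main}(a), since the
perturbed law fits the model exactly.

The graphs $G_N$ are designed for our purpose, and we make no claim about how often such
structure arises in applications. They have linearly many bows, and we do not know whether a
bounded number of bows can make $\kappa^*$ superpolynomial. We also do not know whether the
bounds in Theorem~\ref{thm:upper}(1) and (2) extend to all generically identifiable graphs.

\begin{thebibliography}{99}

\bibitem{Bellot26} A.~Bellot. Two layers of instability in causal estimation.
arXiv:2606.21185, 2026.

\bibitem{Bollen} K.~A. Bollen. \emph{Structural Equations with Latent Variables}. Wiley, 1989.

\bibitem{BP02} C.~Brito and J.~Pearl. A new identification condition for recursive models with
correlated errors. \emph{Structural Equation Modeling}, 9(4):459--474, 2002.

\bibitem{DZBL24} J.~D\"orfler, B.~van der Zander, M.~Bl\"aser and M.~Li\'skiewicz. On the
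complexity of identification in linear structural causal models. arXiv:2407.12528, 2024.

\bibitem{FDD12} R.~Foygel, J.~Draisma and M.~Drton. Half-trek criterion for generic
identifiability of linear structural equation models. \emph{Annals of Statistics},
40(3):1682--1713, 2012.

\bibitem{GKSS21} S.~L. Gordon, V.~M. Kumar, L.~J. Schulman and P.~Srivastava. Condition number
bounds for causal inference. In \emph{UAI}, PMLR 161:1948--1957, 2021.

\bibitem{HMS26} B.~Hollering, P.~Misra and N.~Sturma. Efficient symbolic computations for
identifying causal effects. arXiv:2604.20516, 2026.

\bibitem{MSD26} L.~Mareis, N.~Sturma and M.~Drton. Semiparametric inference for half-trek
estimators in linear structural equation models. arXiv:2606.26931, 2026.

\bibitem{SLG19} K.~A. Sankararaman, A.~Louis and N.~Goyal. Stability of linear structural
equation models of causal inference. In \emph{UAI}, 2019. arXiv:1905.06836.

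\bibitem{SLG20} K.~A. Sankararaman, A.~Louis and N.~Goyal. Robust identifiability in linear
structural equation models of causal inference. arXiv:2007.06869, 2020.

\bibitem{SS16} L.~J. Schulman and P.~Srivastava. Stability of causal inference. In \emph{UAI},
2016.

\bibitem{StaigerStock} D.~Staiger and J.~H. Stock. Instrumental variables regression with weak
instruments. \emph{Econometrica}, 65(3):557--586, 1997.

\bibitem{STD10} S.~Sullivant, K.~Talaska and J.~Draisma. Trek separation for Gaussian graphical
models. \emph{Annals of Statistics}, 38(3):1665--1685, 2010.

\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer,
2009.

\bibitem{Weihs18} L.~Weihs et al. Determinantal generalizations of instrumental variables.
\emph{Journal of Causal Inference}, 6(1), 2018.

\end{thebibliography}

\appendix
\section{Results from Prior Work}\label{app:prior}

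We state what we use from Foygel, Draisma and Drton \cite{FDD12}. A \emph{half-trek} from $y$
to $u$ is a directed path $v_0\to\dots\to v_j=u$ with $j\ge0$ and $v_0=y$, or such a path
preceded by an edge $y\bi v_0$. Its \emph{right side} is $\{v_0,\dots,v_j\}$. Let $\htr(v)$ be
the set of vertices that can be reached from $v$ by a half-trek, other than $v$ and its
bidirected neighbors.

A graph is \emph{HTC-identifiable} if there are a total order on $V$ and sets $Y_v\subseteq V$
such that, for every $v$:
\begin{enumerate}
\item $|Y_v|=|\pa(v)|$, and $Y_v$ contains neither $v$ nor a bidirected neighbor of $v$;
\item $Y_v$ can be matched to $\pa(v)$ by half-treks with pairwise disjoint right sides;
\item every vertex of $Y_v\cap\htr(v)$ precedes $v$.
\end{enumerate}

\begin{lemma}[{\cite[Theorem~1 and its proof in Section~9]{FDD12}}]\label{lem:htc}
Let $G$ be HTC-identifiable and let $v\in V$. For $y\in Y_v$, put $\xi_y=\eta_y$ if
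$y\in\htr(v)$, and $\xi_y=X_y$ otherwise. Every parameter value satisfies
$\ip{\xi_y}{\eta_v}=0$ for all $y\in Y_v$. The matrix
$(\ip{\xi_y}{X_u})_{y\in Y_v,\,u\in\pa(v)}$ is invertible for all parameter values outside a
proper algebraic subset. Consequently, $G$ is generically identifiable.
\end{lemma}

\end{document}
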